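# Finite Model Based Projection over Integers and Arrays: A Dichotomy for Access Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Model Based Projection (MBP) of Komuravelli, Bjørner, Gurfinkel and McMillan can return infinitely many results when a projected variable occurs in an array index. The best possible repair is a *complete* MBP, one that is finite whenever the projection has a quantifier-free equivalent. For one-dimensional integer arrays, we determine exactly which *access patterns* (linear arithmetic constraints on the quantified indices) admit a computable complete MBP. Join two cells when the pattern lets them be accessed together. First, a single polynomial-time MBP is complete for every pattern whose graphs have paths of bounded length. For these patterns, if terms may use division by constants, the existence of a quantifier-free equivalent is also decidable. Second, for every other pattern no computable MBP is complete, that existence is undecidable, and the equivalents that do exist have no computable size bound. Third, each pattern of the second kind has a fixed formula with no finite MBP, and no uniform interpolant, in any conservative extension of the theory with decidable quantifier-free satisfiability.

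## I. Introduction

A model based projection turns one model of an existential formula into a quantifier-free under-approximation of that formula. If only finitely many results can arise, repeated sampling ends with the exact projection, and a model checker such as Spacer [2] derives finitely many sub-goals from the formula. Komuravelli et al. [1] give a finite, polynomial-time MBP that removes array quantifiers in the extensional theory of arrays (ARR). In combination with Linear Integer Arithmetic (LIA), quantified integers may remain inside array indices. They remove these by equality resolution where possible. Otherwise they substitute numerals, and finiteness is lost.

Some of this loss is unavoidable, since $\exists i.\ a[i]>0$ has no quantifier-free equivalent. Some of it is not. The formula

$$\exists i.\ a[2i]\ne b[2i]\ \lor\ a[2i+1]\ne b[2i+1]$$

is equivalent to $a\ne b$, yet substitution gives a different result for every $i$. Later procedures keep the index variables [3], or guarantee to eliminate those that equal a ground term [4]. We ask how far an algorithm can go towards being finite *whenever finiteness is possible*.

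We answer this for every class of formulas over one-dimensional integer arrays that is defined by an arithmetic constraint on the quantified indices. Such a constraint defines graphs on the array cells. We call it *shallow* if the paths in these graphs have bounded length, and *deep* otherwise. A computable complete MBP exists precisely in the shallow case.

Specifically, we (a) decide whether the quantifiers of a formula with a shallow pattern can be eliminated, allowing division by constants (Sec. III-A), (b) derive one MBP that is complete for all shallow patterns (Sec. III-B), (c) prove the lower bounds for every deep pattern (Sec. IV), and (d) apply both sides to the basic refinement loop of Spacer (Sec. V).

## II. Preliminaries

The sort `int` denotes $\mathbb Z$, and arrays are arbitrary functions $\mathbb Z\to\mathbb Z$. Terms are built from linear functions, division $\lfloor t/d\rfloor$ by a positive constant, reads $a[t]$, and writes $wr(a,t,v)$. Atoms are integer comparisons, divisibility by a constant, and array equalities. A formula without arrays is *arithmetic*. Arithmetic formulas have effective quantifier elimination (QE), which needs no division.

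A *state* is a valuation of the variables. A *cell* is an integer used as a position, and its *content* is the tuple of values that the array variables hold there. The *index terms* of a formula are the positions $t$ of its reads and writes.

For a finite set $S$ of cells, let $E(S)$ be the equivalence relation that relates two array variables if they agree outside $S$. For terms $\bar t$, agreement outside $\bar t$ is the partial equality $a=_{\bar t}b$ of [5], which can be written $a=wr(b,\bar t,a[\bar t])$. Hence $E(\bar t)=F$ is a quantifier-free formula for each equivalence relation $F$.

**Lemma 1.** *Let $\psi$ be quantifier-free, with index terms $t_1,\dots,t_r$ listed subterms first.*

1. *The value of $t_j$ is determined by the integer variables and the contents of the cells $t_1,\dots,t_{j-1}$.*
2. *Let $S$ contain the values of all $t_j$ in a state $M$. Then $\psi$ has the same truth value in every state that has the same integer variables, contents of $S$, and $E(S)$ as $M$.*
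3. *For $S$ of bounded size and a given $E(S)$, the statement "all $t_j$ lie in $S$ and $\psi$ holds" is arithmetic in the integer variables, the cells of $S$, and their contents.*

This follows by induction on terms. A read is resolved by comparing its index with those of the writes below it. Two array terms are equal exactly when they agree on $S$ and $E(S)$ relates their underlying variables.

**Projections.** Algorithms receive *finitely presented* states, in which every array is constant outside a finite set. By Lemma 1, quantifier-free satisfiability is decidable, and a satisfiable quantifier-free formula has such a model: keep the contents of $S$, and elsewhere use one constant per class of $E(S)$.

An *MBP* maps $\Phi=\exists\bar y.\ \varphi$ and a finitely presented model $M$ of $\varphi$ to a *generalization*, a quantifier-free formula that holds in $M$ and entails $\Phi$. It is *finite on* $\Phi$ if it returns finitely many generalizations up to equivalence. Their disjunction $\psi$ is then equivalent to $\Phi$, because $\varphi\land\neg\psi$ has no finitely presented model. So some MBP is finite on $\Phi$ exactly when $\Phi$ has a quantifier-free equivalent. We call such a formula *eliminable*. An MBP is *complete* for a class if it is finite on all eliminable formulas of the class.

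**Patterns.** An *access pattern* is a quantifier-free arithmetic formula $\pi(\bar p,\bar i)$, where $\bar i=i_1,\dots,i_k$. A *$\pi$-formula* has the form

$$\exists\bar i,\bar y.\ \pi(\bar p,\bar i)\land\varphi .$$

Here $\bar p$ is free, $\varphi$ is quantifier-free, and each index term of $\varphi$ either is one of $\bar i$ or contains no bound variable. The variables $\bar y$ may be integers or arrays, and $\varphi$ may use writes and array equalities. Every existential formula takes this form after its index terms are named.

For a value $p$ of $\bar p$, a *footprint* is the set $\{i_1,\dots,i_k\}$ of a solution of $\pi$. The graph $G_p$ on $\mathbb Z$ joins two distinct cells if some footprint contains both. The pattern is *shallow* if, for some $\ell$, no $G_p$ has a simple path with $\ell$ edges. Otherwise it is *deep*.

| Pattern | Typical use | Kind |
|---|---|---|
| any constraint on one index | searching, updating | shallow |
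| $i_2=i_1+1$ and $i_1-p$ even | fields of one record | shallow |
| $i_1+i_2=p$ | reversal | shallow |
| $i_2=i_1+1$ | neighbouring cells | deep |
| $2i_2=3i_1$ | scaling | deep, although every path is finite |
| two unconstrained indices | pointer chasing | deep |

## III. QE and MBP for Shallow Patterns

### A. Quantifier elimination

The algorithm does not need to be told the pattern. Given $\Phi=\exists\bar y.\ \varphi$, let $\bar t$ be the index terms that contain bound variables. Let $\pi_\Phi$ result from projecting $\bar y$ and all arrays out of $\varphi\land\bar i=\bar t$. By Lemma 1(3), $\pi_\Phi$ is computable, and naming $\bar t$ by $\bar i$ makes $\Phi$ a $\pi_\Phi$-formula. If $\Phi$ is a $\pi$-formula, every footprint of $\pi_\Phi$ lies in a footprint of $\pi$. So $\pi_\Phi$ is shallow whenever $\pi$ is.

The algorithm has three steps.

*Blocks.* A shallow pattern has finitely many *hubs*, which are cells given by terms. Deleting the edges at the hubs splits $G_p$ into components of bounded size, which we call *blocks*.

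*Counting.* A *block formula* is an arithmetic formula about the integer variables, the cells of one block, and their contents. A *census formula* is a Boolean combination of statements "at least $m$ blocks satisfy the block formula $\beta$". We find terms $\bar g$, fresh variables $\bar u$, and a census formula $C\equiv\Phi\land\bar u=\bar g$. Write $\bar z$ for the integer variables of $C$ and $\bar a$ for its arrays. Projecting $\bar a$ out of any census formula gives an arithmetic formula.

*Supports.* Fix the value of $\bar z$. A finite set $S$ is a *support* if the truth of $C$ depends only on the contents of $S$ and on $E(S)$. A cell $c$ is *essential* if, for infinitely many cells $d$, there are two states such that:

- they differ at most at $c$ and $d$;
- the same pairs of arrays agree on $\{c,d\}$ in both; and
- exactly one of them satisfies $C$.

If $C$ is eliminable, the essential cells form a support, and their number is bounded independently of $\bar z$. Both conditions can be tested.

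**Algorithm 1:** ShallowQE$(\Phi)$

1. Compute $\pi_\Phi$, its hubs, and its blocks.
2. Compute $\bar g$ and $C$.
3. Compute an arithmetic definition of the set $X_{\bar z}$ of essential cells.
4. If $|X_{\bar z}|$ has no finite bound, return *not eliminable*. Otherwise compute terms $\bar c(\bar z)$ whose values include $X_{\bar z}$.
5. For each equivalence relation $F$ on $\bar a$, compute a quantifier-free arithmetic formula $\theta_F^+(\bar z,\bar v)\equiv\exists\bar a.\ C\land\bar a[\bar c]=\bar v\land E(\bar c)=F$. Compute $\theta_F^-$ in the same way from $\neg C$.
6. If some $\theta_F^+\land\theta_F^-$ is satisfiable, return *not eliminable*.
7. Return $\bigvee_F\big(E(\bar c)=F\land\theta_F^+(\bar z,\bar a[\bar c])\big)$, with $\bar g$ substituted for $\bar u$.

For example, take $\exists i.\ 2i\ne x\land(a[i]<b[i]\lor a[i]>b[i])$. The only essential cell is $x/2$ for even $x$, and there is none for odd $x$. With $c=\lfloor x/2\rfloor$, the result simplifies to

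$$\neg(a=_c b)\ \lor\ (2\nmid x\land a[c]\ne b[c]).$$

For $\exists i,v.\ b=wr(a,i,v)$, every cell is essential, and line 4 rejects.

**Correctness.** The proofs for this section are in Appendix A.

**Theorem 1.** *If $\Phi$ is a $\pi$-formula for a shallow $\pi$, then ShallowQE$(\Phi)$ terminates. It returns a quantifier-free equivalent of $\Phi$ (possibly using division by constants) if one exists, and "not eliminable" otherwise.*

### B. Model Based Projection

Given $\Phi=\exists\bar y.\ \varphi$ and a model $M$ whose encoding has length $|M|$, ShallowMBP runs ShallowQE$(\Phi)$ for $|M|$ steps. If this produces a formula, it returns the conjunction of the literals over that formula's atoms that hold in $M$. Otherwise, let $S$ be the set of values in $M$ of the index terms of $\varphi$. It returns the formula that fixes, as in $M$, the free integer variables, the values of the free arrays on $S$, and $E(S)$ on the free arrays.

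**Theorem 2.** *ShallowMBP is an MBP for all existential formulas and runs in time polynomial in $|\Phi|+|M|$. It is complete for the $\pi$-formulas of every shallow $\pi$.*

Time is measured here as in [1]. The bound comes from the standard device of a clock and says nothing about the cost of ShallowQE. The dependence on $|M|$ is necessary, even for one index.

**Theorem 3.** *The formula $\exists i.\ (i<0\lor i\ge 2^m)\land a[i]\ne b[i]$, of size $O(m)$ with binary numerals, is eliminable. Every MBP that is finite on it returns some generalization with at least $2^m$ index terms.*

## IV. Lower Bounds for Deep Patterns

Fix a deep pattern $\pi$, and let $\mathit{Edge}(u,v)$ be a quantifier-free definition of the edges of $G_{\bar p}$. We know nothing about where its long paths lie. We therefore let an array $\mathit{nx}$ choose a path, and store a computation along it.

Take a deterministic counter machine [7] whose set $\mathcal A$ of accepted inputs and set $\mathcal R$ of rejected inputs are recursively inseparable. This means that no decidable set contains $\mathcal A$ and avoids $\mathcal R$ [18]. Add to each configuration a *clock* that starts at 1 and is multiplied in each step by a constant $\gamma\ge2$, fixed in Lemma 7. Thus no configuration repeats.

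Configurations are tuples of integers, stored across arrays $\bar a$. The step function $f$ and the disjoint stopping conditions $\mathit{Acc}$ and $\mathit{Rej}$ have quantifier-free arithmetic definitions. Input $e$ has initial configuration $\sigma_e$, which satisfies neither condition. With free integer variables $n$ and $x$, define

$$
\begin{aligned}
\mathit{err}(u,v)\ :=\ & |u|\le n\land\neg \mathit{Acc}(\bar a[u])\land\Big(\mathit{Rej}(\bar a[u])\lor|\mathit{nx}[u]|>n\\
&\quad\lor\neg \mathit{Edge}(u,\mathit{nx}[u])\lor\big(v=\mathit{nx}[u]\land\bar a[v]\ne f(\bar a[u])\big)\Big),\\
\varepsilon\ :=\ & \textstyle\bigvee_{j,l}\mathit{err}(i_j,i_l),\qquad \mathit{Err}:=\exists\bar i.\ \pi\land\varepsilon,\\
\mathit{start}_e\ :=\ & |x|\le n\land \mathit{Edge}(x,\mathit{nx}[x])\land\bar a[x]=\sigma_e,\\
\Phi_e\ :=\ & \exists\bar i.\ \pi\land \mathit{start}_e\land\varepsilon .
\end{aligned}
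$$

Both $\mathit{Err}$ and $\Phi_e$ are $\pi$-formulas without writes or array equalities. The proofs for this section are in Appendix B.

### A. Projection within ARR+LIA

**Theorem 4.** *For every deep $\pi$ and every computable MBP, there is an $e$ such that $\Phi_e\equiv \mathit{start}_e$, but no finite disjunction of the generalizations returned for $\Phi_e$ is equivalent to $\Phi_e$.*

**Theorem 5.** *For every deep $\pi$, it is undecidable whether a $\pi$-formula is eliminable. Moreover, no computable function of the size of an eliminable $\pi$-formula bounds the size of its smallest quantifier-free equivalent.*

**Corollary.** *A computable MBP that is complete for the $\pi$-formulas exists if and only if $\pi$ is shallow.*

The corollary also holds without division, which is absent from the signature of [1]. The lower bound does not use division. For the upper bound, follow line 7 by a search for a division-free equivalent, under the same clock. Each candidate can be checked, since equivalence of quantifier-free formulas is decidable.

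### B. Extending the theory

New symbols restore quantifier-free interpolation for arrays [16], and for LIA with uninterpreted functions [17]. One might hope to restore finite projection in the same way.

By a *conservative extension* we mean a class $\mathcal T$ of structures for a larger signature with two properties. First, their integer parts satisfy all true arithmetic sentences. Second, a quantifier-free formula of the old signature is satisfiable in $\mathcal T$ exactly when it is satisfiable in ARR+LIA. Non-standard models are allowed.

A *weak cover* of $\Phi$ in $\mathcal T$ is a quantifier-free formula of the larger signature that is entailed by $\Phi$ and contradicts every old quantifier-free formula that $\Phi$ contradicts. A finite MBP yields a weak cover, and so does a uniform interpolant [15].

**Theorem 6.** *Let $\pi$ be deep. If $\mathit{Err}$ has a weak cover in a conservative extension $\mathcal T$, then quantifier-free satisfiability in $\mathcal T$ is undecidable.*

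## V. Consequences for Compositional Verification

The example of divergence in [1] is a satisfiable pair of Horn clauses of the form

$$\mathit{Inv}(\bar x)\gets \mathit{init}(\bar x),\qquad \bot\gets \mathit{Inv}(\bar x),\ \varphi(\bar x,\bar y).$$

Consider the basic refinement loop for such a pair. It keeps a may summary $\mathcal O$, initially $\top$. While $\mathcal O\land\varphi$ has a model, it computes a generalization $\psi$ for $\Phi=\exists\bar y.\ \varphi$ and conjoins to $\mathcal O$ an interpolant of $\mathit{init}\Rightarrow\neg\psi$.

No generalization can recur, so an MBP that is finite on $\Phi$ makes the loop stop for every choice of interpolants. Conversely, if the loop stops with the weakest interpolants $\neg\psi$, then $\Phi$ is eliminable. For shallow patterns, ShallowMBP therefore guarantees termination independently of interpolation whenever any MBP can.

For a deep pattern and a computable MBP, take $\Phi_e$ from Theorem 4 and let $\mathit{init}$ be $n<0$. The clauses have the solution $n<0$, and the single generalization $\mathit{start}_e$ would end the loop. Yet with the weakest interpolants the loop diverges, whichever models are chosen. We make no claim about stronger interpolation procedures.

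## VI. Related Work

Quic3 [3] obtains a finite *partial* MBP by leaving integer variables in its queries. QEL [4] eliminates every variable for which the formula entails a ground definition. Neither aims at completeness in our sense.

Universal formulas over arithmetic with free symbols are undecidable [9], as are array properties with shifted or nested reads [10]. Storing a run in an array is a standard idea. For the pattern $i_2=i_1+1$, Theorem 4 and the first half of Theorem 5 are a short step from such results. The new point is that they hold for every deep pattern and for no other. Calvanese et al. [15] show that LIA with uninterpreted functions lacks uniform interpolants. Theorem 6 rules out every decidable conservative repair for integer arrays.

Satisfiability of flat array properties with one quantified index is decidable [12], also with counting [13]. Lemma 4 is the Feferman–Vaught style argument [11] behind such results, applied to blocks. Raya and Ringeissen [14] prove uniform interpolation for a flat fragment whose language has cardinality constraints. These works do not decide whether a formula can be expressed in plain quantifier-free ARR+LIA. Lemma 1 is implicit in [1], [5]. Our supports are modelled on the least supports of nominal sets.

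## VII. Conclusion and Future Work

For one-dimensional integer arrays, the finiteness guarantee of [1] can be extended to all eliminable formulas of an access pattern exactly when the pattern is shallow. We have not implemented ShallowQE or determined its complexity. Our lower bounds store unbounded values in cells, and our upper bound uses one-dimensional indices. The classifications for finite value sorts and for nested arrays remain open.

## References

[1] A. Komuravelli, N. Bjørner, A. Gurfinkel, K. L. McMillan. Compositional verification of procedural programs using Horn clauses over integers and arrays. FMCAD 2015.

[2] A. Komuravelli, A. Gurfinkel, S. Chaki. SMT-based model checking for recursive programs. CAV 2014.

[3] A. Gurfinkel, S. Shoham, Y. Vizel. Quantifiers on demand. ATVA 2018.

[4] I. Garcia-Contreras, H. Govind V K, S. Shoham, A. Gurfinkel. Fast approximations of quantifier elimination. CAV 2023.

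[5] A. Stump, C. Barrett, D. Dill, J. Levitt. A decision procedure for an extensional theory of arrays. LICS 2001.

[6] S. Ginsburg, E. Spanier. Semigroups, Presburger formulas, and languages. Pacific J. Math. 16, 1966.

[7] M. Minsky. *Computation: Finite and Infinite Machines.* 1967.

[8] A. Schrijver. *Theory of Linear and Integer Programming.* 1986.

[9] J. Halpern. Presburger arithmetic with unary predicates is $\Pi^1_1$ complete. J. Symbolic Logic 56, 1991.

[10] A. Bradley, Z. Manna, H. Sipma. What's decidable about arrays? VMCAI 2006.

[11] S. Feferman, R. Vaught. The first order properties of products of algebraic systems. Fund. Math. 47, 1959.

[12] F. Alberti, S. Ghilardi, N. Sharygina. Decision procedures for flat array properties. TACAS 2014.

[13] F. Alberti, S. Ghilardi, E. Pagani. Counting constraints in flat array fragments. IJCAR 2016.

[14] R. Raya, C. Ringeissen. Towards quantifier-free interpolation in array languages with unbounded data specifications. arXiv:2607.05126, 2026.

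[15] D. Calvanese, S. Ghilardi, A. Gianola, M. Montali, A. Rivkin. Combined covers and Beth definability. IJCAR 2020.

[16] R. Bruttomesso, S. Ghilardi, S. Ranise. Quantifier-free interpolation of a theory of arrays. LMCS 8(2), 2012.

[17] A. Brillout, D. Kroening, P. Rümmer, T. Wahl. Beyond quantifier-free interpolation in extensions of Presburger arithmetic. VMCAI 2011.

[18] H. Rogers. *Theory of Recursive Functions and Effective Computability.* 1967.

## Appendix A: Proofs for Shallow Patterns

By [6], an arithmetically definable set is, effectively, a finite union of *linear sets* $v_0+\mathbb Nv_1+\dots+\mathbb Nv_s$.

**Lemma 2.**

1. *For an arithmetically definable family $X_p\subseteq\mathbb Z$, one can decide whether $|X_p|$ has a finite bound. If it has, one can compute terms $\bar c(p)$ whose values include $X_p$.*
2. *For shallow $\pi$, one can compute terms $\bar h(\bar p)$ and a number $w$ such that, after deleting the edges at $\bar h(p)$, all components of every $G_p$ have at most $w$ cells.*

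*Proof.* Let $L$ be a linear set of pairs $(p,y)$ with $y\in\mathbb Z^m$. Put
$$W=\{y\in\mathbb Q^m:(0,y)\in\operatorname{span}_{\mathbb Q}(v_1,\dots,v_s)\}.$$
We use three facts.

- Two points of $L$ with the same $p$ differ by an element of $W$.
- Every $y\in W$ has a positive multiple $y'$ such that $(0,y')$ is an integer combination of $v_1,\dots,v_s$. Starting from $v_0+N\sum_{j\ge1}v_j$ with $N$ large, we can add any prescribed finite number of such vectors and stay in $L$.
- If a coordinate of $y$ vanishes on $W$, then on $L$ it is a rational affine function of $p$. Being an integer there, it equals a computable term $\lfloor t(p)/d\rfloor$.

For part 1, take $m=1$. If $W\ne0$ for some linear set of the family, the sizes are unbounded. Otherwise each linear set contributes one term.

For part 2, take $m=2$ and decompose the edge relation. If $W=\mathbb Q^2$, then the edge sets of the $G_p$ contain products $U\times V$ with $U$ and $V$ arbitrarily large. These two sets are disjoint because there are no loops. This gives arbitrarily long paths, so $\dim W\le1$.

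If a coordinate vanishes on $W$, all edges from $L$ meet one cell given by a term, which we put in $\bar h$. Otherwise $W$ is spanned by a vector with two non-zero coordinates. Each cell then meets at most two edges from $L$ in each $G_p$.

After the deletion, degrees are thus at most a computable $D$. We find $\ell$ by search, since "no $G_p$ has a simple path with $\ell$ edges" is an arithmetic sentence. Take $w=(D+1)^\ell$. ∎

Hubs are singleton blocks. Since a footprint is a clique, its cells other than hubs lie in one block. Blocks have at most $w$ cells, so arithmetic formulas can describe them and quantify over them.

**Lemma 3.** *For a $\pi$-formula $\Phi$ with shallow $\pi$, one can compute terms $\bar g$ and a census formula $C\equiv\Phi\land\bar u=\bar g$.*

*Proof.* Let $\bar t$ list the hubs and all index terms without bound variables. Let $\bar g=(\bar t,\bar a[\bar t])$, where $\bar a$ are the free arrays, and correspondingly let $\bar u=(\bar x,\bar v)$.

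For $t\in\bar t$, let $t^\circ$ be the value of $t$ computed by taking the index terms inside $t$ from $\bar x$ and their contents from $\bar v$. By induction on subterms, $\bar u=\bar g$ is equivalent to $\bar x=\bar t^\circ\land\bar v=\bar a[\bar x]$. The first conjunct is arithmetic. The second says, for each $x\in\bar x$, that some block contains $x$ with the stated content. So $\bar u=\bar g$ is a census formula. Assume from now on that it holds.

For a block $B$, put $S_B=\bar x\cup B$. Every footprint lies in some $S_B$. For an equivalence relation $F$ on $\bar a$, let $\beta_F(B)$ say that the matrix of $\Phi$ evaluates to true for some choice of:

- $\bar i$ in $S_B$, and values of the other bound integers;
- values of the bound arrays on $S_B$; and
- an equivalence relation $F'$ on all array variables that restricts to $F$, taken as $E(S_B)$.

By Lemma 1(3), $\beta_F$ is a block formula. Every such $F'$ can be realized. Outside $S_B$, a bound array related to a free array copies it, and each remaining class takes a constant function different from all the others. Hence $\Phi$ holds exactly when some block $B$ satisfies $\beta_{E(S_B)}(B)$.

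Let $\delta_{ab}(B)$ say that $a$ and $b$ differ somewhere in $B\setminus\bar x$. Then $(a,b)\in E(S_B)$ exactly when no block other than $B$ satisfies $\delta_{ab}$. Split into cases according to whether zero, one, or at least two blocks satisfy each $\delta_{ab}$. Each case is a census formula. Within a case, $E(S_B)$ is determined by which $\delta_{ab}$ hold of $B$, so $\beta_{E(S_B)}(B)$ is a block formula. ∎

Since $\Phi\equiv C[\bar g/\bar u]$, the formula $\Phi$ is eliminable exactly when $C$ is.

**Lemma 4.** *For a census formula $C$ with arrays $\bar a$, one can compute an arithmetic equivalent of $\exists\bar a.\ C$.*

*Proof.* The *colour* of a block is the vector of truth values of the block formulas in $C$. Let $m\ge1$ bound the thresholds in $C$. The truth of $C$ depends only on the numbers $m_\kappa$ of blocks of each colour $\kappa$, truncated at $m$.

Contents of different blocks can be chosen independently. A vector $(m_\kappa)$ is therefore realizable exactly when two conditions hold. There are pairwise distinct blocks, $m_\kappa$ for each $\kappa$, that can be given colour $\kappa$. And every other block can be given some colour $\kappa$ with $m_\kappa=m$. This is arithmetic. Take the disjunction over the finitely many vectors that satisfy $C$. ∎

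Overwriting two cells with given contents turns a census formula into a census formula. So Lemma 4 makes "$c$ is essential" arithmetic: quantify over the two versions of the contents of $c$ and $d$, and express "infinitely many $d$" as "arbitrarily large $|d|$". The conditions $\bar a[\bar c]=\bar v$ and $E(\bar c)=F$ are also census formulas. Thus lines 3 and 5 are effective.

A quantifier-free formula can reach infinitely many cells through nested reads. The next lemma shows that this does not help to express a census formula.

**Lemma 5.** *If a census formula $C$ is eliminable, it has supports of uniformly bounded size for all values of $\bar z$.*

*Proof.* Let $C\equiv\psi$, with index terms $t_1,\dots,t_r$ as in Lemma 1. Refine the colours so that they also record which pairs of arrays agree on the whole block. Let $q$ be the number of colours.

Fix $\bar z$. For each block and each colour it can take, choose one filling of the block with that colour. Call a state *canonical* if it uses only the chosen fillings. Replacing a state by the canonical state with the same colours preserves $C$. It also preserves $E(S)$ for every finite union $S$ of blocks.

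In a canonical state, Lemma 1(1) shows that $t_j$ is determined by the colours of the blocks containing $t_1,\dots,t_{j-1}$. So $t_j$ takes at most $q^{j-1}$ values over all canonical states. Let $S$ be the union of the blocks containing these values, for all $j$. Then $|S|\le wrq^r$.

If two states have the same contents of $S$ and the same $E(S)$, so do their canonical versions. By Lemma 1(2), these agree on $\psi$. Hence the original states agree on $C$. ∎

**Lemma 6.** *For fixed $\bar z$, if a support exists, the essential cells form the least support.*

*Proof.* Let $S$ be a support. If $c,d\notin S$, two states meeting the first two conditions in the definition of "essential" have the same contents of $S$ and the same $E(S)$. They therefore agree on $C$. So every essential cell lies in $S$.

Now let $c\in S$ be inessential. Choose $d\notin S$ for which no distinguishing pair of states exists. Given a state $M$, form $M^*$ as follows. Write 0 at $c$ in every array. At $d$, write values that are equal for precisely those pairs of arrays that agree on $\{c,d\}$ in $M$. By the choice of $d$, the states $M$ and $M^*$ agree on $C$. Moreover, $E(S)$ in $M^*$ equals $E(S\setminus\{c\})$ in $M$.

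Suppose $M_1$ and $M_2$ have the same contents of $S\setminus\{c\}$ and the same $E(S\setminus\{c\})$. Then $M_1^*$ and $M_2^*$ have the same contents of $S$ and the same $E(S)$, so all four states agree on $C$. Thus $S\setminus\{c\}$ is a support. Remove the inessential cells one at a time. ∎

**Proof of Theorem 1.** Lemmas 2–4 make all lines effective. Suppose $\Phi$, and hence $C$, is eliminable. By Lemmas 5 and 6, $X_{\bar z}$ is a support of bounded size, so line 4 does not reject. A finite superset of a support is a support, so the values of $\bar c$ form one, and line 6 does not reject.

Conversely, suppose line 7 is reached. Take any state, and let $F=E(\bar c)$. If $C$ holds, then $\theta_F^+(\bar z,\bar a[\bar c])$ holds. If $C$ fails, then $\theta_F^-(\bar z,\bar a[\bar c])$ holds, so $\theta_F^+(\bar z,\bar a[\bar c])$ fails by line 6. The disjunction is therefore equivalent to $C$, and the result is equivalent to $\Phi$. ∎

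**Proof of Theorem 2.** An output of the first kind holds in $M$ and entails an equivalent of $\Phi$. An output of the second kind holds in $M$, and any state satisfying it extends to a model of $\varphi$. To see this, copy from $M$ the bound integers and the values of the bound arrays on $S$, realize $E(S)$ as in Lemma 3, and apply Lemma 1(2). Both outputs have polynomial size and are computed by evaluation in $M$.

If $\Phi$ is eliminable and has a shallow pattern, ShallowQE returns a formula within some number $N$ of steps. Only finitely many models have $|M|<N$. All others give conjunctions over one fixed finite set of atoms. ∎

**Proof of Theorem 3.** The formula is equivalent to $\neg(a=_{0,\dots,2^m-1}b)$. Let $M_d$ be the state in which $b[d]=1$ and all other entries of $a$ and $b$ are 0. By finiteness, some returned generalization $\psi$ holds in $M_d$ for infinitely many $d<0$.

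Let $S$ be the set of values of the index terms of $\psi$ in the all-zero state. By Lemma 1, $\psi$ has the same truth value in all $M_d$ with $d\notin S$, so it holds in all of them. But $\psi$ must fail in $M_d$ for $0\le d<2^m$. Hence $|S|\ge2^m$. ∎

## Appendix B: Proofs for Deep Patterns

**Lemma 7.** *There is an integer $\gamma\ge2$ such that, for every $T\ge1$, some $G_p$ has a simple path with $T$ edges inside $[-\gamma^T,\gamma^T]$.*

*Proof.* Take any simple path with $T$ edges in some $G_p$. Decompose the edge relation into linear sets, and choose one containing each edge. Fix the numerical order of the vertices by $T$ inequalities. This gives a solvable integer system $Ay\le b$ in $N=O(T)$ unknowns, namely $p$, the vertices, and the multipliers of the linear sets. Every solution describes a simple path with $T$ edges.

The rows of $[A\ b]$ have Euclidean norm bounded in terms of $\pi$ alone. By Hadamard's inequality, all subdeterminants of $[A\ b]$ have absolute value at most some $\Delta=2^{O(T)}$. A system with an integer solution has one with entries of absolute value at most $(N+1)\Delta$ [8, Thm. 17.1]. ∎

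**Lemma 8.**

1. *Let $e$ be accepted in $T$ steps, and let $u_0,\dots,u_T$ be a simple path of $G_p$ inside $[-n,n]$. Put $x=u_0$. For $j<T$, put $\bar a[u_j]=f^j(\sigma_e)$ and $\mathit{nx}[u_j]=u_{j+1}$. Let $\bar a$ hold $f^T(\sigma_e)$ in all other cells of $[-n,n]$. Every such state satisfies $\mathit{start}_e\land\neg \mathit{Err}$.*
2. *Assume $\mathit{start}_e\land\neg \mathit{Err}$, and put $x_0=x$ and $x_{j+1}=\mathit{nx}[x_j]$. If the machine does not accept $e$ before step $j$, then $x_j$ lies in a footprint, $|x_j|\le n$, and $\bar a[x_j]=f^j(\sigma_e)$.*
3. *The formula $\mathit{start}_e\land\neg \mathit{Err}$ is satisfiable exactly when $e\in\mathcal A$. For $e\in\mathcal R$, it is unsatisfiable in every conservative extension.*

*Proof.* For part 1, the only non-accepting cells in $[-n,n]$ are $u_0,\dots,u_{T-1}$. None of the four disjuncts of $\mathit{err}$ holds at them.

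Part 2 is by induction, with $\mathit{start}_e$ as the base case. Suppose $x_j$ has the stated properties and holds a non-accepting configuration. Since $x_j$ lies in a footprint, $\mathit{err}(x_j,x_j)$ fails. So $|x_{j+1}|\le n$ and $\mathit{Edge}(x_j,x_{j+1})$. Some footprint then contains both cells, so $\mathit{err}(x_j,x_{j+1})$ fails too. This gives $\bar a[x_{j+1}]=f(\bar a[x_j])$.

For part 3, part 1 and the depth of $\pi$ cover $e\in\mathcal A$. If the run is infinite, part 2 places infinitely many different configurations in $[-n,n]$, which is impossible. If the run rejects at step $j$, part 2 gives $\mathit{err}(x_j,x_j)$, a contradiction. This last argument has finitely many steps and uses only true arithmetic sentences, so it holds in every conservative extension. ∎

**Proof of Theorem 4.** We have $\Phi_e\equiv \mathit{start}_e\land \mathit{Err}$. By Lemma 8(3), $\Phi_e\equiv \mathit{start}_e$ exactly when $e\notin\mathcal A$.

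Let $D$ be the set of $e$ for which $\mathit{start}_e$ entails a finite disjunction of generalizations returned for $\Phi_e$. This set is recursively enumerable: list the finitely presented models, apply the MBP, and test the quantifier-free entailments. Generalizations entail $\Phi_e$, so $D$ is disjoint from $\mathcal A$.

The set $\mathcal A$ is recursively enumerable and undecidable, so its complement is not recursively enumerable. Some $e$ therefore lies in neither $\mathcal A$ nor $D$, and this $e$ is as required. ∎

**Proof of Theorem 5.** When we use a state from Lemma 8(1), we give the arrays pairwise different negative constant values outside $[-n,n]$. Then $E(S)$ is the identity for every finite $S$, and it stays so when one cell is changed. By Lemma 1(2), if changing one cell changes the truth of a quantifier-free formula, that cell is the value of one of its index terms.

*Undecidability.* With a fresh array $b$, let

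$$\Phi_e':=\exists\bar i.\ \pi\land \mathit{start}_e\land\Big(\varepsilon\lor\bigvee_j b[i_j]>0\Big).$$

If $e\notin\mathcal A$, then $\Phi'_e\equiv \mathit{start}_e$. Let $e$ be accepted in $T$ steps, and suppose $\Phi'_e$ has a quantifier-free equivalent with $r$ index terms. Choose a simple path with at least $\max(T,r)$ edges in some $G_p$, and choose $n$ so that it lies in $[-n,n]$.

Apply Lemma 8(1) to its first $T$ edges, with $b\le0$ everywhere. Then $\Phi'_e$ is false. Setting $b[u]=1$ at any one of the more than $r$ vertices of the path makes it true, a contradiction. So $\Phi'_e$ is eliminable exactly when $e\notin\mathcal A$.

*Size.* Let $\mathit{late}(u)$ say that $|u|\le n$ and that $\bar a[u]$ is accepting with clock less than $n$. Put

$$\Phi_e'':=\exists\bar i.\ \pi\land \mathit{start}_e\land\Big(\varepsilon\lor\bigvee_j \mathit{late}(i_j)\Big).$$

Let $e$ be accepted in $T$ steps. By Lemma 8(2) applied to $x_T$, the formula $\mathit{start}_e\land\neg\Phi''_e$ entails $n\le\gamma^T$.

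Let $\mathit{Foot}(u)$ be a quantifier-free formula saying that $u$ lies in a footprint. Then $\mathit{Err}\equiv\exists u.\ \mathit{Foot}(u)\land \mathit{err}(u,\mathit{nx}[u])$. Indeed, $\mathit{err}(u,v)$ implies $\mathit{err}(u,\mathit{nx}[u])$. Conversely, $\mathit{err}(u,\mathit{nx}[u])$ implies that either $\mathit{err}(u,u)$ holds or some footprint contains both $u$ and $\mathit{nx}[u]$. So $\Phi''_e$ has the quantifier-free equivalent

$$\mathit{start}_e\land\Big(n>\gamma^T\lor\bigvee_{|u|\le\gamma^T}\mathit{Foot}(u)\land\big(\mathit{err}(u,\mathit{nx}[u])\lor \mathit{late}(u)\big)\Big).$$

Now take $n=\gamma^T$, a path from Lemma 7, and the state of Lemma 8(1). No cell is late, so $\Phi''_e$ is false. Writing a rejecting configuration into any one of $u_1,\dots,u_T$ makes it true. Every quantifier-free equivalent therefore has at least $T$ index terms. A computable size bound would bound $T$ computably in $e$, and so decide $\mathcal A$. ∎

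**Proof of Theorem 6.** Let $P$ be a weak cover of $\mathit{Err}$ in $\mathcal T$. If $e\in\mathcal R$, then $\mathit{start}_e\land\neg P$ entails $\mathit{start}_e\land\neg \mathit{Err}$, so it is unsatisfiable in $\mathcal T$ by Lemma 8(3).

If $e\in\mathcal A$, let $\delta$ be the conjunction of equalities that fixes $\bar p$, $n$, $x$, and the contents of $[-n,n]$ as in a state from Lemma 8(1). Then $\delta$ is satisfiable, while $\delta\land\neg \mathit{start}_e$ and $\delta\land\pi\land\varepsilon$ are not. All three formulas are quantifier-free in the old signature, so the same holds in $\mathcal T$. Thus $\delta$ contradicts $\mathit{Err}$, hence also $P$, and $\mathit{start}_e\land\neg P$ is satisfiable in $\mathcal T$.

A decision procedure for quantifier-free satisfiability in $\mathcal T$ would therefore separate $\mathcal A$ from $\mathcal R$. ∎
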